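\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=2pt,itemsep=1pt,parsep=0pt}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\pl}{\underline p}
\newcommand{\pb}{p^{\mathrm{buy}}}
\newcommand{\ps}{p^{\mathrm{sell}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

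\title{The Price of Safe Forecast Projection:\\Sharp Lower Bounds for Battery Arbitrage and Related Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Clipping a forecast to known bounds never increases its error, but it can destroy the regret guarantee of the SPO+ loss. We ask whether a better post-processing step could avoid this conflict. We consider linear decision problems with finitely many extreme decisions, each uniquely optimal somewhere within the bounds. For every such problem we find the exact worst-case factor by which the error must grow if the guarantee is to survive, also when the bounds are enforced only in part. For a battery whose break-even spread at the price floor is positive and smaller than the price range, we give an explicit formula. The factor for squared error is at least 2, is bounded independently of the number of blocks, and equals 2.445 for the Indian battery studied by Mukherjee and Panda. The proof gives a necessary and sufficient condition for a schedule to remain optimal after clipping. We also bound, from above and below, the regret that is unavoidable when the error may not grow at all. Among 0/1 problems with $H\ge4$ coefficients, the largest factor is exactly $1+\lfloor H^2/4\rfloor$. On one family of shortest-path problems, a factor of order $H^2$ arises even with independent Gaussian forecast errors.
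\end{abstract}

\section{Introduction}\label{sec:intro}
A forecast that feeds an optimization model is often checked against known bounds first. An electricity price forecast, for example, is cut back to the floor and the cap of the market. This step produces prices that could occur, and it cannot make the forecast less accurate. \citet{mp2026} showed that it also has a cost. The SPO+ loss of decision-focused learning \citep{eg2022} bounds the regret of a forecast as it stands, and this bound can fail completely once the forecast is clipped. We ask how much of the conflict remains when clipping is replaced by the best possible post-processing step.

Let $p\in\B=[\pl,\bar p]^H$ be the realized prices, $u\in\mathbb R^H$ the raw forecast and $g(u)$ the processed forecast. Write $\R^g(p,u)$ for the regret of the schedule optimized at $g(u)$, and $\ell(u,p)$ for the SPO+ loss of the raw forecast. An ideal step would satisfy
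\begin{equation}\label{eq:three}
g(u)\in\B,\qquad \|g(u)-p\|\le\|u-p\|,\qquad \R^g(p,u)\le\ell(u,p)
\end{equation}
for all $u$ and all $p\in\B$. Clipping has the first two properties. Doing nothing has the last two.

For a battery, no step has all three. Take two periods, prices in $[0,10]$, no energy loss and a total trading cost of 4, and let $u=(7,12)$. If the prices turn out to be $(5,10)$, the SPO+ loss is zero and the trade earns 1, so the third property requires the battery to trade. Within the bounds, this forces $g(u)_1\le6$. But the prices may instead turn out to be $(10,10)$. The squared error has then risen from 13 to at least 16.

We measure this conflict exactly. Let $N(z)$ be the set of forecasts at which an extreme decision $z$ is optimal, and let $\rho$ be the smallest number, at least 1, such that
\begin{equation}\label{eq:rho}
\dist\big(u,N(z)\cap\B\big)\le\rho\,\dist(u,\B)\qquad\text{for all extreme $z$ and all }u\in N(z).
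\end{equation}
Suppose each extreme decision is uniquely optimal somewhere in $\B$. Among steps that keep the SPO+ bound and leave at most a fraction $\tau<1$ of the distance to $\B$, the smallest worst-case ratio $\|g(u)-p\|/\|u-p\|$ is then
\begin{equation}\label{eq:Ktau}
K_\tau=\tfrac12\Big((1-\tau)\rho+\sqrt{(1-\tau)^2\rho^2+4\tau}\Big)
\end{equation}
(Theorem~\ref{thm:general}). Full enforcement of the bounds multiplies the squared error by $K_0^2=\rho^2$ in the worst case. For a battery with round-trip efficiency $\eta$, under Assumption~\ref{ass:battery} on the price limits,
\begin{equation}\label{eq:rhobattery}
\rho^2=1+\max\big\{\eta^2r_c,\ r_d/\eta^2\big\}\ \ge\ 2 .
\end{equation}
Here $r_c$ is the largest ratio of charging blocks to discharging blocks in an extreme schedule, and $r_d$ is the largest reverse ratio (Theorem~\ref{thm:price}).

\subsection{Related literature}
The closest work is that of \citet{mp2026}. Their Theorems~1(iv) and~2 show that clipping, and other maps that saturate, can lose the whole profit of a lossless battery at zero SPO+ loss. These results leave open whether a different map could be harmless. Their Theorem~4 gives a sufficient condition for a schedule to remain optimal after clipping. They list two gaps in this part of their theory: the condition is not necessary, and they have no lower bound in terms of the share of clipped blocks. We use their model, and the example above is a modification of theirs.

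\citet{lee2026} correct a trained predictor within the optimality cones of its own decisions. On the labeled instances used for the correction, the total error cannot rise, because the original predictor remains feasible. Our optimal map also moves within an optimality cone. The difference is that known bounds exclude the original forecast, and the realized prices are not yet known. Finding the nearest cost vector that makes a given decision optimal is a classical inverse optimization problem \citep{ahuja2001}. \citet{wang2026} compare clipping with min--max rescaling of SPO+ forecasts empirically, and one of our upper bounds uses a similar rescaling.

That a projection can improve an impossible forecast whatever happens goes back to \citet{definetti1974}. \citet{predd2009} extend the principle to proper scoring rules, and \citet{panagiotelis2021} use it in forecast reconciliation. The improving forecast depends on the score, and \citet{mohri2025} prove impossibility results for improving a whole family of Bregman divergences at once. So a qualitative conflict between two criteria is familiar. Our question is how large the conflict is when one criterion is the regret of a linear decision problem.

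The number $\rho$ is an error-bound constant of the kind studied by \citet{hoffman1952} and \citet{bauschke1996}. Its description by an angle is standard, and for two subspaces it reduces to the norm of an oblique projection \citep{szyld2006}. For batteries we use the known threshold conditions for the value of stored energy \citep{flatley2014,mp2026}. Problems whose solution depends only on the ranking of the coefficients are familiar from the theory of the greedy algorithm \citep{gale1968,edmonds1970}.

\subsection{Contributions}
The main contribution is a lower bound for all post-processing maps, with a matching construction (Theorem~\ref{thm:general}). The map may mix blocks, be discontinuous and choose its own tie-breaking. The bound still holds if regret only has to be at most a constant times the SPO+ loss plus squared error, which is the objective commonly used in training. We are not aware of an earlier lower bound of this kind.

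We then solve the battery case. Theorem~\ref{thm:exact} replaces the sufficient condition of \citet{mp2026} by a necessary and sufficient one that uses two fixed price thresholds and no dual variables. It also shows that no positive lower bound on the cost of clipping can depend only on the share of clipped blocks (Corollary~\ref{cor:level}). Theorem~\ref{thm:price} gives \eqref{eq:rhobattery} and its analogue for other norms. Theorem~\ref{thm:regret} treats an operator who accepts no increase in error, and bounds the regret that must then be paid.

Finally, we show that problems with a conservation constraint, which behave alike in the general theorem of \citet{mp2026}, differ sharply here. The constant $\rho^2$ can equal 1, grow linearly in $H$, or be arbitrarily large with three blocks. Theorem~\ref{thm:classes} gives the sharp bounds, including the one for 0/1 problems.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:impl} discusses their use and their limits. All proofs are in the electronic companion.

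\section{Battery dispatch, post-processing and regret}\label{sec:model}
There are $H\ge2$ blocks of length $\Delta$. The battery has capacity $B>0$, power limits $\bar c,\bar d>0$ and efficiencies $\eta_c,\eta_d\in(0,1]$, with $\eta=\eta_c\eta_d$. The set $\F$ consists of the schedules $z=(c,d,x)$ with
\[
x_t=x_{t-1}+\Delta(\eta_cc_t-d_t/\eta_d),\quad 0\le c_t\le\bar c,\quad 0\le d_t\le\bar d,\quad c_td_t=0,\quad 0\le x_t\le B,\quad x_0=x_H=\bar x .
\]
With buying and selling costs $\omega_b,\omega_s\ge0$, the profit at prices $\pi$ is
\[
J(\pi,z)=\Delta\pi^\top q(z)-C(z),\qquad q(z)=d-c,\qquad C(z)=\Delta\textstyle\sum_t(\omega_bc_t+\omega_sd_t).
\]
Put $\Pi^\star(\pi)=\max_{z\in\F}J(\pi,z)$, and let $\V\subseteq\F$ be the finite set of extreme points of the convex hull of $\F$. The polyhedron $N(z)=\{\pi:J(\pi,z)=\Pi^\star(\pi)\}$ contains the prices at which $z$ is a best schedule. The energy bought is $T(z)=\Delta\sum_tc_t$, with maximum $\bar T$ over $\F$. Because $x_0=x_H$, the energy sold is $\eta T(z)$. Norms and distances are Euclidean unless marked, and $\Pi_S$ is the projection onto a closed convex set $S$. Clipping is $\Pi_\B$.

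Energy bought at price $y$ breaks even when it is sold at $\psi(y)=(y+\omega_b)/\eta+\omega_s$.

\begin{assumption}[Price limits]\label{ass:battery}
$\pl<\psi(\pl)<\bar p$.
\end{assumption}

The first inequality says that a round trip at a constant admissible price loses money. It is the condition under which the linear relaxation of the dispatch problem is exact on $\B$ \citep[Lemma~1]{mp2026}. The second says that some admissible prices make trading profitable. We assume both in all statements about batteries. Raw forecasts are unrestricted. Define
\begin{equation}\label{eq:limits}
\pb=\psi^{-1}(\bar p),\qquad \ps=\psi(\pl),\qquad w=\bar p-\pb .
\end{equation}
No purchase above $\pb$ and no sale below $\ps$ can pay for itself within the limits. Both thresholds lie strictly between $\pl$ and $\bar p$. The number $w$ is the break-even spread at the cap. Since $\psi(y)-y$ is nondecreasing, $\ps-\pl\le w$.

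\begin{lemma}[Extreme schedules]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item A schedule $z\in\F$ is in $\V$ if and only if, for any two blocks $i<j$ in which it runs at partial power, $x_t\in\{0,B\}$ for some $i\le t<j$.
\item Let $y<y'$ and $\pi\in[y,y']^H$. Then $J(\pi,z)\le(\psi^{-1}(y')-y)T(z)$ for every $z\in\F$. Equality holds if and only if $z$ charges only at price $y$ and discharges only at price $y'$.
\item Every $z\in\V$ is the unique best schedule at some $p\in\B$.
\end{enumerate}
\end{lemma}

For each $p\in\B$ fix a best schedule $z^\star$. The SPO+ loss can be written as
\begin{equation}\label{eq:spo}
\ell(u,p)=\Pi^\star(2u-p)-J(2u-p,z^\star).
\end{equation}
It is zero exactly when $2u-p\in N(z^\star)$. Because $J$ is affine in prices, every $z\in\F$ satisfies
\begin{equation}\label{eq:spobound}
\Pi^\star(p)-J(p,z)\le\ell(u,p)+2\big[J(u,z^\star)-J(u,z)\big].
\end{equation}
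For each forecast $u$ fix a best schedule $z_u\in\V$, the \emph{raw schedule}. By \eqref{eq:spobound}, its regret is at most $\ell(u,p)$.

\begin{definition}[Post-processing rules]\label{def:rule}
A \emph{rule} $g$ assigns to each $u\in\mathbb R^H$ a forecast $g(u)\in\mathbb R^H$ and a schedule $z_g(u)$ that is best at $g(u)$. Its regret is $\R^g(p,u)=\Pi^\star(p)-J(p,z_g(u))$. The following conditions are over all $u\in\mathbb R^H$ and $p\in\B$.
\begin{itemize}
\item The rule has \emph{residual} $\tau\in[0,1)$ if $\dist(g(u),\B)\le\tau\dist(u,\B)$. Residual 0 means that it maps into $\B$.
\item Its \emph{error factor} $K(g)$ is the smallest $K\le\infty$ with $\|g(u)-p\|\le K\|u-p\|$.
\item It is \emph{safe} if $\R^g(p,u)\le\ell(u,p)$.
\item It is \emph{weakly safe} if, for some constant $M$, $\R^g(p,u)\le M\|u-p\|^2$ whenever $\ell(u,p)=0$.
\end{itemize}
\end{definition}

A finite error factor forces $g(p)=p$ on $\B$, so $K(g)\ge1$ for every rule. Clipping has $K(g)=1$. A rule that never increases regret is safe. Weak safety asks for much less. It follows from any bound $\R^g\le\phi(\ell)$ with $\phi(0)=0$, and from any bound on $\R^g$ by a constant multiple of $\ell(u,p)+\|u-p\|^2$.

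\section{The price of safe post-processing}\label{sec:theory}
Section~\ref{sec:general} gives the trade-off for a general decision problem. Sections~\ref{sec:exact} to~\ref{sec:regret} work out the battery case, and Section~\ref{sec:classes} compares it with other problems.

\subsection{The general trade-off}\label{sec:general}
Replace $\F$ by any compact set whose convex hull has a finite set $\V$ of at least two extreme points. Let $q$ and $C$ be any linear maps, and let $\B$ be any polyhedron, such as a box or a simplex. Equations \eqref{eq:spo} and \eqref{eq:spobound} and Definition~\ref{def:rule} carry over, and $\rho$ is defined by \eqref{eq:rho}.

\begin{assumption}[Every extreme decision is needed]\label{ass:needed}
Every $z\in\V$ is the unique best decision at some $p\in\B$.
\end{assumption}

Batteries satisfy this assumption by Lemma~\ref{lem:basic}(iii).

\begin{theorem}[Exact price of safety]\label{thm:general}
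Under Assumption~\ref{ass:needed}, $\rho$ is finite. Let $\tau\in[0,1)$, and let $K_\tau$ be given by \eqref{eq:Ktau}.
\begin{enumerate}
\item The rule that deploys $z_u$ and reports
\begin{equation}\label{eq:gtau}
g_\tau(u)=\tau u+(1-\tau)\,\Pi_{N(z_u)\cap\B}(u)
\end{equation}
is safe, has residual $\tau$, and has error factor at most $K_\tau$.
\item Let $1\le K<K_\tau$. There are $c_0>0$ and pairs $(u_\eps,p_\eps)$, with $p_\eps\in\B$ and $0<\|u_\eps-p_\eps\|\to0$, such that every rule with residual $\tau$ and $K(g)\le K$ satisfies
\[
\ell(u_\eps,p_\eps)=0\qquad\text{and}\qquad\R^g(p_\eps,u_\eps)\ge c_0\|u_\eps-p_\eps\| .
\]
\end{enumerate}
Hence $K_\tau$ is the smallest error factor of a safe rule with residual $\tau$, and also of a weakly safe one.
\end{theorem}

Any rule with a finite error factor has regret $O(\|u-p\|)$, however the forecast was obtained. Part (ii) says that, below the threshold $K_\tau$, a zero SPO+ loss does not improve this order. If $\rho>1$, then $K_\tau>1$ for every $\tau<1$. A weakly safe rule that never increases the error therefore cannot guarantee to remove even one percent of the violation of the bounds.

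\begin{remark}[Ties]
The decision $z_u$ may be one of several best decisions at $g_0(u)$. This is easy to avoid. For $u\notin\B$, move $g_0(u)$ a positive fraction of the way toward a point of $\B$ at which $z_u$ is the unique best decision, by a distance of at most $\delta\dist(u,\B)$. Every exact solver then returns $z_u$, and the error factor is at most $\rho+\delta$.
\end{remark}

\subsection{Batteries: when clipping preserves the schedule}\label{sec:exact}
For $z\in\F$, define the smaller box
\[
\B_z=\big\{\pi\in\B:\ \pi_t\le\pb\text{ whenever }c_t>0,\quad \pi_t\ge\ps\text{ whenever }d_t>0\big\}.
\]

\begin{theorem}[Exact condition for safe clipping]\label{thm:exact}
Let $z\in\F$ be a best schedule at $u\in\mathbb R^H$.
\begin{enumerate}
\item $N(z)\cap\B\subseteq\B_z$, and $\Pi_{N(z)\cap\B}(u)=\Pi_{\B_z}(u)$.
\item The schedule $z$ is best at $\Pi_\B(u)$ if and only if $u_t\le\pb$ in every block in which it charges and $u_t\ge\ps$ in every block in which it discharges.
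\end{enumerate}
\end{theorem}

So the optimal rule $g_0$ is itself a form of clipping. It lowers the cap to $\pb$ in charging blocks and raises the floor to $\ps$ in discharging blocks. Given the raw schedule, this takes $O(H)$ operations.

\begin{corollary}[Level shifts and the share of clipped blocks]\label{cor:level}
\leavevmode
\begin{enumerate}
\item If $u=p+k\1$ with $p\in\B$ and $k\ge0$, then $|g_0(u)_t-p_t|\le|u_t-p_t|$ in every block.
\item If $u$ takes only the value $\pl$ and one value above $\bar p$, then $z_u$ is best at $\Pi_\B(u)$, however many blocks are clipped.
\end{enumerate}
\end{corollary}

By part (i), the upward shifts in Theorem~2(ii) of \citet{mp2026} can be repaired without any loss of accuracy. Our lower bounds need different forecasts. By part (ii), the share of clipped blocks alone implies no positive cost of clipping when ties are broken in favor of the raw schedule.

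\subsection{Batteries: the price in accuracy}\label{sec:price}
Let $n_c(z)$ and $n_d(z)$ count the blocks in which $z$ charges and discharges. Let $r_c$ and $r_d$ be the largest values of $n_c(z)/n_d(z)$ and $n_d(z)/n_c(z)$ over the schedules in $\V$ that trade.

\begin{theorem}[Error factor of a battery]\label{thm:price}
\leavevmode
\begin{enumerate}
\item Measure errors in the norm $\|\cdot\|_\kappa$, where $1\le\kappa<\infty$ and $1/\kappa+1/\kappa'=1$. The smallest error factor of a weakly safe rule into $\B$ is
\[
\|(1,\xi)\|_{\kappa'},\qquad \xi=\max\big\{\eta\,r_c^{1/\kappa},\ r_d^{1/\kappa}/\eta\big\},
\]
and the safe rule $g_0$ attains it. In particular, \eqref{eq:rhobattery} holds.
\item For every $H\ge2$, $\ 1\le r_c\le2+\bar d/(\eta\bar c)$ and $1\le r_d\le2+\eta\bar c/\bar d$.
\item If $\bar c=\bar d$, $\bar x=0$, $H\ge3$ and $B\min\{1-\eta,\,2\eta-1\}\ge\Delta\eta_c\bar c$, then $r_c=2$ and $r_d=1$.
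\end{enumerate}
\end{theorem}

One might expect the factor to grow with $H$, since many blocks can share one value of stored energy. Energy balance prevents this. At every price level, there are at most $r_c$ charging blocks that must be lowered for each discharging block that exceeds the cap by the corresponding amount.

The base battery of \citet{mp2026} has $\bar c=\bar d=1$\,MW, $B=4$\,MWh, $\Delta=0.25$, $\eta=0.85$ and $\bar x=0$. Part (iii) applies, and the factor is $1+2\eta^2=2.445$ for mean squared error and $2\eta=1.7$ for mean absolute error. By \eqref{eq:Ktau}, removing only half of the violation of the bounds already multiplies the squared error by about 1.44 in the worst case.

\subsection{Batteries: the price in regret}\label{sec:regret}
An operator may prefer to keep the first two properties in \eqref{eq:three} and weaken the third. Clipping is not the only way to do so. The \emph{guarded problem} with margin $\delta\ge0$ is the dispatch problem in which energy is bought at $u^b$ and sold at $u^s$, where
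\begin{equation}\label{eq:guard}
u^b_t=u_t+\delta\,\1\{u_t>\pb\},\qquad u^s_t=u_t-\delta\,\1\{u_t<\ps\}.
\end{equation}
The \emph{guarded rule} takes $\delta=(\rho-1)w$, deploys a solution $z\in\V$ of this problem, and reports $\Pi_{\B_z}(u)$. Safety margins are an established device in storage dispatch; see Remark~2 of \citet{mp2026} and the work cited there. Here the margin applies only to trades that the price limits rule out.

\begin{theorem}[Regret when the error may not grow]\label{thm:regret}
\leavevmode
\begin{enumerate}
\item The guarded rule is a rule into $\B$ with error factor 1, and
\[
\R^g(p,u)\le\ell(u,p)+2(1+\eta)(\rho-1)\,w\,T(z^\star).
\]
\item Suppose $\bar p-\pl\ge2w$. Let $\zeta=\bar T/(H\Delta\bar c)$ and $0<\eps\le1/2$. There is a pair $(u,p)$ with $\ell(u,p)=0$ and $\Pi^\star(p)=\eps\eta^2\zeta w\bar T/2$ at which every rule into $\B$ with error factor 1 has $\R^g(p,u)\ge(1-\eps)\Pi^\star(p)$.
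\item For every $p\in\B$ there is a forecast with $\ell(u,p)=0$ at which clipping loses all of $\Pi^\star(p)$. This loss can be as large as $(\bar p-\pl-w)\bar T$.
\end{enumerate}
\end{theorem}

When $\bar p-\pl\ge2w$, the smallest worst-case value of $\R^g-\ell$ over rules into $\B$ with error factor 1 therefore lies between $\eta^2\zeta w\bar T/8$ and $4(\rho-1)w\bar T$. For a fixed efficiency and power ratio, and with $\zeta$ bounded away from zero, it is of order $w\bar T$. For the base battery with 96 blocks, $\zeta\approx0.54$. The unavoidable loss thus scales with the break-even spread, whereas the loss from clipping scales with the whole price range. Part (iii) also extends the zero-loss example of \citet{mp2026} from $\eta=1$ to every efficiency.

\subsection{Other decision problems}\label{sec:classes}
A \emph{ranking cone} is a set $\{u:u_{t_1}\ge\dots\ge u_{t_H}\}$ for an ordering $t_1,\dots,t_H$ of the blocks.

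\begin{theorem}[Sharp bounds for three classes]\label{thm:classes}
Consider problems with $\B=[\pl,\bar p]^H$ that satisfy Assumption~\ref{ass:needed}.
\begin{enumerate}
\item If $\1^\top q(z)$ is constant and $C=0$, then $\rho^2\le H-1$, and $H-1$ is the supremum over such problems. Moreover, $\rho=1$ if and only if every $N(z)$, $z\in\V$, is a union of ranking cones.
\item If $\1^\top q(z)$ is constant but operating costs are allowed, $\rho$ can be arbitrarily large with $H=3$.
\item If $q(\V)\subseteq\{0,1\}^H$ or $q(\V)\subseteq\{-1,0\}^H$, then $\rho^2\le1+\lfloor H^2/4\rfloor$, whatever $C$ is. For every $H\ge4$, a shortest-path problem with arc lengths in $[1,H]$ attains this bound.
\end{enumerate}
\end{theorem}

The flexible load of \citet{mp2026} buys a fixed amount of energy in the cheapest blocks, so it has $\rho=1$ by part (i). For that problem, clipping with suitable tie-breaking has all three properties in \eqref{eq:three}. At the other extreme, the quadratic factor in part (iii) does not need adversarial forecast errors.

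\begin{proposition}[Gaussian errors]\label{prop:gauss}
Fix $\sigma\in(0,1]$. For each $H=3m$, $m\ge2$, there are a shortest-path problem with $\B=[1,H]^H$ that satisfies Assumption~\ref{ass:needed} and a vector $p\in\B$ with the following property. Let $u=p+\sigma Z$ with $Z$ standard normal. With probability tending to one as $H\to\infty$, every safe rule into $\B$ has
\[
\|g(u)-p\|^2\ge\frac{H^2}{120}\,\|u-p\|^2 .
\]
\end{proposition}

\section{Implications and limitations}\label{sec:impl}
\subsection{Summary of the bounds}
Table~\ref{tab:summary} collects the values of $\rho^2$. A conservation constraint explains why a forecast may drift outside the bounds. It does not determine the cost of bringing the forecast back.

\begin{table}[htbp]\centering\small
\caption{Smallest worst-case growth of squared error for a safe rule into the box, under Assumption~\ref{ass:battery} for batteries and Assumption~\ref{ass:needed} otherwise.}\label{tab:summary}
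\begin{tabular}{lll}\toprule
Problem & $\rho^2$ & Result\\\midrule
Flexible load & $1$ & Theorem~\ref{thm:classes}(i)\\
Battery & $1+\max\{\eta^2r_c,r_d/\eta^2\}$ & Theorem~\ref{thm:price}(i)\\
Base battery, 1\,MW/4\,MWh, $\eta=0.85$ & $2.445$ & Theorem~\ref{thm:price}(iii)\\
Fixed total, no operating cost & at most $H-1$, sharp & Theorem~\ref{thm:classes}(i)\\
0/1 decisions, $H\ge4$ & at most $1+\lfloor H^2/4\rfloor$, attained & Theorem~\ref{thm:classes}(iii)\\
Fixed total, with operating cost & unbounded for $H=3$ & Theorem~\ref{thm:classes}(ii)\\
\bottomrule\end{tabular}
\end{table}

\subsection{Implications for practice}
With the Indian price limits of 0 and 10{,}000 Rs/MWh and the costs used by \citet{mp2026}, $\pb\approx7{,}480$ and $\ps\approx1{,}200$. Clipping makes the raw schedule suboptimal exactly when that schedule charges at a forecast above the first number or discharges at a forecast below the second. Unlike their dual certificate, which fails on about 40\% of lightly clipped days, this test gives no false alarms.

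The rule $g_0$ agrees with clipping whenever the test is passed. In their data the raw schedule remains optimal on at least 97.8\% of days for every method, so the two rules would rarely differ. On the other days, $g_0$ protects the decision and the guarded rule protects the squared error. No rule protects both for all forecasts.

\subsection{Limitations}
Apart from Proposition~\ref{prop:gauss}, the lower bounds are worst-case statements. They do not imply that a safe rule increases the average error in a particular market, and we have not tested the rules on data. Safety preserves the SPO+ bound, and $g_0$ achieves it by keeping the raw decision even when that decision is poor.

The bounds in Theorem~\ref{thm:regret} match only up to constants. Assumption~\ref{ass:battery} excludes markets with a very negative floor, including the German market in \citet{mp2026}. Theorem~\ref{thm:general} does not cover problems in which some extreme decision is never uniquely optimal within the bounds.

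\section{Conclusion}
Some of the harm done by clipping belongs to clipping, and some belongs to the task of enforcing bounds. Under the stated assumptions, we have determined the second part exactly in terms of accuracy and, for batteries, up to constants in terms of regret. For a battery, every rule that enforces the price limits and keeps the SPO+ guarantee has a worst-case squared-error factor of at least 2, and a simple schedule-dependent form of clipping attains the best factor. The exact trade-off between a given error factor and excess regret remains open.

\begin{thebibliography}{99}\small
\bibitem[Ahuja and Orlin(2001)]{ahuja2001} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Operations Research}, 49(5):771--783, 2001.
\bibitem[Bauschke and Borwein(1996)]{bauschke1996} H.~H. Bauschke and J.~M. Borwein. On projection algorithms for solving convex feasibility problems. \emph{SIAM Review}, 38(3):367--426, 1996.
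\bibitem[de Finetti(1974)]{definetti1974} B.~de Finetti. \emph{Theory of Probability}, volume~1. Wiley, 1974.
\bibitem[Edmonds(1970)]{edmonds1970} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.
\bibitem[Elmachtoub and Grigas(2022)]{eg2022} A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. \emph{Management Science}, 68(1):9--26, 2022.
\bibitem[Flatley et~al.(2014)]{flatley2014} L.~Flatley, R.~S. MacKay and M.~Waterson. Optimal strategies for operating energy storage in an arbitrage market. arXiv:1412.0829, 2014.
\bibitem[Gale(1968)]{gale1968} D.~Gale. Optimal assignments in an ordered set: An application of matroid theory. \emph{Journal of Combinatorial Theory}, 4:176--180, 1968.
\bibitem[Hoffman(1952)]{hoffman1952} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.
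\bibitem[Lee et~al.(2026)]{lee2026} J.~Lee, S.~Jin and Y.~Lee. Recovering predictions without regretting decisions: A cone-constrained prediction recovery for decision-focused learning. arXiv:2612.10859, 2026.
\bibitem[Mohri et~al.(2025)]{mohri2025} M.~Mohri, J.~Schneider and Y.~Wu. Coherence mechanisms for provable self-improvement. arXiv:2511.08440, 2025.
\bibitem[Mukherjee and Panda(2026)]{mp2026} D.~Mukherjee and A.~A. Panda. Forecast projection and decision regret: Theory and evidence from battery arbitrage. arXiv:2611.14030, 2026.
\bibitem[Panagiotelis et~al.(2021)]{panagiotelis2021} A.~Panagiotelis, G.~Athanasopoulos, P.~Gamakumara and R.~J. Hyndman. Forecast reconciliation: A geometric view with new insights on bias correction. \emph{International Journal of Forecasting}, 37(1):343--359, 2021.
\bibitem[Predd et~al.(2009)]{predd2009} J.~B. Predd, R.~Seiringer, E.~H. Lieb, D.~N. Osherson, H.~V. Poor and S.~R. Kulkarni. Probabilistic coherence and proper scoring rules. \emph{IEEE Transactions on Information Theory}, 55(10):4786--4792, 2009.
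\bibitem[Szyld(2006)]{szyld2006} D.~B. Szyld. The many proofs of an identity on the norm of oblique projections. \emph{Numerical Algorithms}, 42:309--323, 2006.
\bibitem[Wang and Hasuike(2026)]{wang2026} Y.~Wang and T.~Hasuike. Decision-induced ranking explains prediction inflation and excessive turnover in SPO-based portfolio optimization. arXiv:2605.01176, 2026.
\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic companion}\end{center}

\section{Proofs for the general trade-off}
For a polyhedron $P$ and $v\in P$, let $D_P(v)$ be the set of directions $a$ with $v+\eps a\in P$ for all small $\eps>0$. It is a closed convex cone that contains $P-v$ and agrees with $P-v$ near the origin. Only finitely many such cones occur as $v$ varies.

\begin{lemma}[Test forecasts]\label{lem:test}
Let $z\in\V$ be the unique best decision at $p^0\in\B$. Let $v\in N(z)\cap\B$, $\ 0\ne a\in D_{N(z)}(v)$, $\ e=p^0-v$ and $\delta>0$. Put
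\[
p_\eps=v+\eps\delta e,\qquad u_\eps=p_\eps+\eps a .
\]
There is $c_0>0$ such that, for all small $\eps>0$, we have $p_\eps\in\B$ and $\ell(u_\eps,p_\eps)=0$, and every rule with $g(u_\eps)\notin N(z)$ has $\R^g(p_\eps,u_\eps)\ge c_0\|u_\eps-p_\eps\|$. In particular, a weakly safe rule has $g(u_\eps)\in N(z)$ for all small $\eps$.
\end{lemma}

\noindent\textbf{Proof.} Let $m>0$ be the smallest value of $J(p^0,z)-J(p^0,z')$ over $z'\in\V\setminus\{z\}$. For $\eps\delta\le1$, the point $p_\eps=(1-\eps\delta)v+\eps\delta p^0$ is in $\B$, and each such $z'$ has regret at least $\eps\delta m$ at $p_\eps$. So $z^\star=z$. Both $a$ and $e$ lie in $D_{N(z)}(v)$, so
\[
2u_\eps-p_\eps=v+\eps(2a+\delta e)\in N(z)
\]
for small $\eps$, and the loss is zero. The deployed decision is a convex combination of points of $\V$ that are best at $g(u_\eps)$. If $g(u_\eps)\notin N(z)$, none of them is $z$, and the regret is at least $\eps\delta m$. Take $c_0=\delta m/\|a\|$. For small $\eps$, this regret exceeds any fixed multiple of $\eps^2$. \hfill$\square$

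\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:general}.}

\emph{Step 1: $\rho$ as an angle.} For $z\in\V$ and $v\in N(z)\cap\B$, write $A=D_{N(z)}(v)$ and $E=D_\B(v)$. Let $\gamma$ be the largest value of $a^\top b$ over all such $z,v$ and all
\[
a\in A,\quad b\in E,\quad \|a\|\le1,\quad\|b\|\le1,\quad a^\top k\le0\ \text{ for every }k\in A\cap E .
\]
The maximum is attained, because there are finitely many pairs $(A,E)$. Clearly $\gamma\ge0$. Also $\gamma<1$, since $a^\top b=1$ would give $a=b\in A\cap E$ and then $a^\top a\le0$.

Let $u\in N(z)$, $v=\Pi_{N(z)\cap\B}(u)$ and $p\in\B$. Then $a=u-v$ is in $A$ and $b=p-v$ is in $E$. The optimality condition for the projection gives $a^\top k\le0$ on $A\cap E$. Hence
\begin{equation}\label{eq:angle}
a^\top b\le\gamma\|a\|\|b\| .
\end{equation}
It follows that $\|u-p\|^2\ge(1-\gamma^2)\|u-v\|^2$, so $\rho\le(1-\gamma^2)^{-1/2}<\infty$. Applying \eqref{eq:rho} to $v+\eps y$ with small $\eps$ gives, for every pair $(A,E)$,
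\begin{equation}\label{eq:conebound}
\dist(y,A\cap E)\le\rho\dist(y,E)\qquad(y\in A).
\end{equation}
If $\gamma>0$, a maximizing pair $a,b$ consists of unit vectors. It has $\dist(a,A\cap E)=1$ and $\dist(a,E)\le\|a-\gamma b\|=(1-\gamma^2)^{1/2}$. So \eqref{eq:conebound} gives the reverse inequality for $\rho$. If $\gamma=0$, then $\rho=1$. In both cases $\rho^{-2}=1-\gamma^2$.

\emph{Step 2: part (i).} By convexity, $g_\tau(u)\in N(z_u)$ and $\dist(g_\tau(u),\B)\le\tau\dist(u,\B)$. The rule deploys $z_u$, so it is safe. The number $L=K_\tau$ satisfies $L\ge1$ and $L^2-\tau=(1-\tau)\rho L$. Therefore
\[
(L^2-\tau^2)(L^2-1)=(L^2-\tau)^2-(1-\tau)^2L^2=\gamma^2(L^2-\tau)^2 .
\]
For any vectors satisfying \eqref{eq:angle}, this gives
\begin{align}
L^2\|a-b\|^2-\|\tau a-b\|^2&=(L^2-\tau^2)\|a\|^2-2(L^2-\tau)a^\top b+(L^2-1)\|b\|^2\notag\\
&\ge\Big(\sqrt{L^2-\tau^2}\,\|a\|-\sqrt{L^2-1}\,\|b\|\Big)^2,\label{eq:square}
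\end{align}
with equality if \eqref{eq:angle} is an equality. Since $u-p=a-b$ and $g_\tau(u)-p=\tau a-b$, part (i) follows.

\emph{Step 3: a property of the maximizing pair.} If $\gamma=0$, then $K_\tau=1$ and part (ii) is empty. Otherwise $L>1$. Fix $z,v$ and unit vectors $a,b$ that attain $\gamma$. Since $a^\top k\le0$ on $A\cap E$, we have $a^\top y\le\dist(y,A\cap E)$ for every $y$. By \eqref{eq:conebound},
\begin{equation}\label{eq:first}
a^\top y\le\rho\dist(y,E)\qquad(y\in A).
\end{equation}
Take $y=a+tk$ with $k\in A$ and small $t>0$, and use $\gamma b\in E$. Then
\[
(1-\gamma^2)(1+t\,a^\top k)^2\le\|a-\gamma b+tk\|^2=1-\gamma^2+2t(a-\gamma b)^\top k+t^2\|k\|^2 .
\]
The terms of first order in $t$ give $(b-\gamma a)^\top k\le0$. So the unit vector $n=\rho(b-\gamma a)$, which is orthogonal to $a$, satisfies
\begin{equation}\label{eq:second}
b=\gamma a+n/\rho,\qquad n^\top y\le0\quad(y\in A).
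\end{equation}

\emph{Step 4: part (ii).} Let $\nu=\sqrt{(L^2-\tau^2)/(L^2-1)}$. The equality case of \eqref{eq:square} gives $\|\tau a-\nu b\|=L\|a-\nu b\|$. Also $\nu\gamma=(L^2-\tau^2)/(L^2-\tau)\ge1$.

Take $u_\eps$, $p_\eps$ and $e$ from Lemma~\ref{lem:test}, and put $\tau'=\tau(1+\rho\delta\|e\|)$. Since $K<L$, we can fix $\delta>0$ so small that
\begin{equation}\label{eq:delta}
\tau'\le1\qquad\text{and}\qquad\|\tau'a-\nu b\|>K\|a+\delta e-\nu b\| .
\end{equation}
Let $\eps$ be small enough for Lemma~\ref{lem:test}, and so that $p'=v+\eps\nu b$ and $v+\eps\gamma b$ lie in $\B$. These choices do not depend on the rule.

Let $g$ have residual $\tau$ and $K(g)\le K$. Suppose that $g(u_\eps)=v+\eps y$ lies in $N(z)$. Then $y\in A$. By \eqref{eq:first} and $\B\subseteq v+E$,
\[
a^\top y\le\frac\rho\eps\dist\big(g(u_\eps),\B\big)\le\frac{\rho\tau}\eps\dist(u_\eps,\B)\le\rho\tau\|a+\delta e-\gamma b\|\le\tau'\le\nu\gamma .
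\]
Taking components along $a$ and $n$ and using \eqref{eq:second}, we obtain
\[
\|y-\nu b\|^2\ge(\nu\gamma-\tau')^2+\nu^2/\rho^2=\|\tau'a-\nu b\|^2 .
\]
By \eqref{eq:delta}, $\|g(u_\eps)-p'\|>K\|u_\eps-p'\|$, a contradiction. So $g(u_\eps)\notin N(z)$, and Lemma~\ref{lem:test} gives part (ii). Such a rule is not weakly safe. Since every rule has $K(g)\ge1$, the last statement of the theorem follows. \hfill$\square$

\section{Proofs for batteries}
A schedule is determined by its flows $f_t=x_t-x_{t-1}\in[-f^d,f^c]$, where $f^c=\Delta\eta_c\bar c$ and $f^d=\Delta\bar d/\eta_d$. At price $y$, storing one unit costs $\alpha(y)=(y+\omega_b)/\eta_c$ and releasing one unit earns $\beta(y)=\eta_d(y-\omega_s)$. Thus $\alpha(y)=\beta(\psi(y))$, and $\alpha(y)>\beta(y)$ for $y\ge\pl$. We write $\pi_z(y,y')$ for the vector equal to $y$ where $z$ charges, $y'$ where it discharges, and $(y+y')/2$ where it is idle.

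\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:basic}.} (i) Suppose the storage is strictly between its limits from one partial-power block to another. A small amount of flow can then be moved between them in either direction, so $z$ is not extreme. Conversely, suppose the condition holds and $z$ is a convex combination of schedules with positive weights. Each of them attains every bound that $z$ attains. So each agrees with $z$ in all idle and full-power blocks, at times $0$ and $H$, and at all times when $x_t\in\{0,B\}$. Between two consecutive such times at most one flow remains, and the storage balance determines it.

(ii) The schedule buys $T(z)$ at prices of at least $y$ and sells $\eta T(z)$ at prices of at most $y'$. Its profit is at most $T(z)[\eta(y'-\omega_s)-y-\omega_b]=(\psi^{-1}(y')-y)T(z)$, with equality exactly as stated.

(iii) Choose $y\in(\pl,\pb)$, so that $\pi=\pi_z(y,\psi(y))$ is in the interior of $\B$. By (ii), the best schedules at $\pi$ are those that charge only where $z$ charges and discharge only where $z$ discharges. They form a polytope $P$ with $z$ as an extreme point, and $q$ is one-to-one on $P$. So for some $h$, $z$ is the unique maximizer of $h^\top q$ on $P$. Since $\V$ is finite, $z$ is the unique best schedule at $\pi+\eps h\in\B$ for small $\eps>0$. \hfill$\square$

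\medskip
The next lemma contains the main argument. With $\delta=0$, it applies to any best schedule at $u$.

\begin{lemma}[Clipping the value of stored energy]\label{lem:key}
Let $z\in\F$ solve the guarded problem \eqref{eq:guard} at $u\in\mathbb R^H$ with margin $\delta\ge0$. Let $v=\Pi_{\B_z}(u)$ and $h_t=|u_t-v_t|$.
\begin{enumerate}[label=(\alph*)]
\item The schedule $z$ is best at $v$.
\item If $z\in\V$, then for every real $y$,
\begin{align*}
\#\{t:c_t>0,\ u^b_t>y\}&\le r_c\,\#\{t:d_t>0,\ u^s_t>\psi(y)\},\\
\#\{t:d_t>0,\ u^s_t<\psi(y)\}&\le r_d\,\#\{t:c_t>0,\ u^b_t<y\}.
\end{align*}
Even if $z\notin\V$, in each line the left set is empty whenever the right set is.
\item Define the disjoint sets
\begin{align*}
S_1&=\{t:c_t>0,\ u_t>\pb\},& S_2&=\{t:d_t>0,\ u_t>\bar p\},\\
S_3&=\{t:d_t>0,\ u_t<\ps\},& S_4&=\{t:c_t>0,\ u_t<\pl\}.
\end{align*}
Outside $S_1\cup S_3$, $v$ agrees with $\Pi_\B(u)$. If $z\in\V$ and $1\le\kappa<\infty$, then
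\[
\sum_{S_1}(h_t+\delta)^\kappa\le r_c\eta^\kappa\sum_{S_2}h_t^\kappa,\qquad
\sum_{S_3}(h_t+\delta)^\kappa\le r_d\eta^{-\kappa}\sum_{S_4}h_t^\kappa .
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} The guarded profit in block $t$ is $\beta(u^s_t)f_t^--\alpha(u^b_t)f_t^+$, which need not be concave in $f_t$. Restrict the problem by requiring $f_t\le0$ where $z$ discharges, and $f_t\ge0$ where $z$ charges or is idle with $u_t<\pl$. In the remaining blocks $u_t\ge\pl$, so $\alpha(u^b_t)\ge\alpha(u_t)>\beta(u_t)\ge\beta(u^s_t)$. The restricted problem thus maximizes a concave piecewise linear function over a polytope, and $z$ solves it. Linear programming duality gives multipliers $\mu_t$ for the equations $f_t=x_t-x_{t-1}$ such that
\begin{equation}\label{eq:dual}
\mu_{t+1}>\mu_t\ \Rightarrow\ x_t=B,\qquad \mu_{t+1}<\mu_t\ \Rightarrow\ x_t=0\qquad(1\le t<H),
\end{equation}
and such that $f_t$ maximizes the block profit plus $\mu_tf_t$ over its allowed interval. The latter means:
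\begin{itemize}
\item if $z$ charges, $\mu_t\ge\alpha(u^b_t)$, with equality at partial power;
\item if $z$ discharges, $\mu_t\le\beta(u^s_t)$, with equality at partial power;
\item if $z$ is idle, $\mu_t\le\alpha(u^b_t)$, and also $\mu_t\ge\beta(u^s_t)$ when $u_t\ge\pl$.
\end{itemize}

(a) Let $\chi$ be the projection onto the interval $[\alpha(\pl),\alpha(\pb)]=[\beta(\ps),\beta(\bar p)]$, and let $\mu'_t=\chi(\mu_t)$. Since $\chi$ is nondecreasing, $\mu'$ satisfies \eqref{eq:dual}. The margin acts only beyond the ends of this interval, so
\[
\chi\big(\alpha(u^b_t)\big)=\alpha\big(\Pi_{[\pl,\pb]}(u_t)\big),\qquad
\chi\big(\beta(u^s_t)\big)=\beta\big(\Pi_{[\ps,\bar p]}(u_t)\big).
\]
Apply $\chi$ to the three conditions above. In charging blocks $\mu'_t\ge\alpha(v_t)$, and in discharging blocks $\mu'_t\le\beta(v_t)$, with equality at partial power. In idle blocks $\beta(v_t)\le\mu'_t\le\alpha(v_t)$; if $u_t<\pl$, the first inequality holds because $\mu'_t\ge\beta(\ps)>\beta(\pl)$. Since $\alpha(v_t)>\beta(v_t)$, the flow $f_t$ maximizes the block profit at $v_t$ plus $\mu'_tf_t$ over all of $[-f^d,f^c]$. For any $\tilde z\in\F$, summation by parts and \eqref{eq:dual} now give
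\[
J(v,\tilde z)-J(v,z)\le\sum_t\mu'_t(f_t-\tilde f_t)=\sum_{t<H}(\mu'_{t+1}-\mu'_t)(\tilde x_t-x_t)\le0 .
\]

(b) Let $U=\{t:\mu_t>\alpha(y)\}$. Every charging block with $u^b_t>y$ is in $U$, and every discharging block in $U$ has $u^s_t>\psi(y)$. Let $I=\{i,\dots,j\}$ be a maximal run of consecutive blocks in $U$. By \eqref{eq:dual}, $x_{i-1}=B$ unless $i=1$, and $x_j=0$ unless $j=H$.

Build a schedule $z_I$ that agrees with $z$ on $I$. Before $I$, it charges as fast as possible from $\bar x$ to $x_{i-1}$ and then waits. After $I$, it charges as fast as possible from $x_j$ to $\bar x$ and then waits. There is enough time, because $z$ makes the same net changes. The schedule $z_I$ is feasible and discharges only in $I$. So if $I$ contains a charging block, it also contains a discharging block. If $z\in\V$, then $z_I\in\V$ by Lemma~\ref{lem:basic}(i), since each added part has at most one partial-power block and meets $I$ at a storage limit. The number of charging blocks in $I$ is then at most $n_c(z_I)\le r_cn_d(z_I)$. Summing over the runs proves the first line.

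For the second line, use $U=\{t:\mu_t<\alpha(y)\}$. It contains every discharging block with $u^s_t<\psi(y)$, and its charging blocks have $u^b_t<y$. Its runs start empty unless $i=1$ and end full unless $j=H$. They are completed in the same way, by discharging.

(c) The first claim follows from the definition of $\B_z$. For $s>0$, apply the first line of (b) with $y=\pb+s$ and the second with $y=\pl-\eta s$. This gives
\begin{align*}
\#\{t\in S_1:h_t+\delta>s\}&\le r_c\,\#\{t\in S_2:\eta h_t>s\},\\
\#\{t\in S_3:h_t+\delta>s\}&\le r_d\,\#\{t\in S_4:h_t/\eta>s\}.
\end{align*}
Multiply by $\kappa s^{\kappa-1}$ and integrate over $s>0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}.} (i) Let $\pi\in N(z)\cap\B$. Apply Lemma~\ref{lem:key}(b) at $\pi$ with $\delta=0$, taking $y=\pb$ in the first line and $y=\pl$ in the second. Both right sets are empty, so $\pi\in\B_z$. By Lemma~\ref{lem:key}(a), the point of $\B_z$ nearest to $u$ lies in the subset $N(z)\cap\B$. It is therefore also the nearest point of that subset.

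(ii) The stated condition is equivalent to $\Pi_\B(u)\in\B_z$. It is necessary by (i). If it holds, then $\Pi_\B(u)=\Pi_{\B_z}(u)\in N(z)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:level}.} We use Lemma~\ref{lem:key}(b) with $\delta=0$.

(i) No entry of $u$ exceeds $\psi(\pb+k)=\bar p+k/\eta$, so charging blocks have $u_t\le\pb+k$. No entry is below $\pl+k$, so discharging blocks have $u_t\ge\psi(\pl+k)\ge\ps+k$. Hence $p\in\B_{z_u}$, and projection onto this box moves no coordinate away from $p$.

(ii) Let $y'$ be the larger value. No entry exceeds $y'$, so charging blocks have $u_t\le\psi^{-1}(y')<y'$, that is, $u_t=\pl$. No entry is below $\pl$, so discharging blocks have $u_t\ge\ps$. Theorem~\ref{thm:exact}(ii) applies. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:price}.} (i) \emph{Upper bound.} Use Lemma~\ref{lem:key}(c) with $z=z_u$ and $\delta=0$, so that $v=g_0(u)$. Let $p\in\B$ and $L=\|(1,\xi)\|_{\kappa'}\ge1$. The triangle and H\"older inequalities give
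\[
\|(v-p)_{S_1}\|_\kappa^\kappa\le\big(\|(u-p)_{S_1}\|_\kappa+\xi\|h_{S_2}\|_\kappa\big)^\kappa
\le L^\kappa\big(\|(u-p)_{S_1}\|_\kappa^\kappa+\|h_{S_2}\|_\kappa^\kappa\big).
\]
On $S_2$ we have $|u_t-p_t|=h_t+|v_t-p_t|$, and hence
\begin{equation}\label{eq:gain}
h_t^\kappa+|v_t-p_t|^\kappa\le|u_t-p_t|^\kappa .
\end{equation}
Together these give $\sum_{S_1\cup S_2}|v_t-p_t|^\kappa\le L^\kappa\sum_{S_1\cup S_2}|u_t-p_t|^\kappa$. Inequality \eqref{eq:gain} also holds on $S_4$, so the same argument applies to $S_3\cup S_4$. In all other blocks the error does not increase.

\emph{Lower bound.} Let $z\in\V$ attain $r_c=n_c/n_d$, and let $v=\pi_z(\pb,\bar p)$. Let $a_t$ be $\eta$ in charging blocks, $1$ in discharging blocks and $0$ otherwise. Since $\psi(\pb+\eta\eps)=\bar p+\eps$, Lemma~\ref{lem:basic}(ii) gives $v+\eps a\in N(z)$ for small $\eps\ge0$. Let $g$ be a weakly safe rule into $\B$. By Lemma~\ref{lem:test} and Theorem~\ref{thm:exact}(i), $g(u_\eps)\in\B_z$ for small $\eps$.

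Fix $\nu\ge\eta$, and obtain $p'$ from $v$ by adding $\eps\nu$ in the charging blocks. For small $\eps$, we have $p'\in\B$ and
\[
\|g(u_\eps)-p'\|_\kappa\ge\eps\nu n_c^{1/\kappa},\qquad
\|u_\eps-p'\|_\kappa\le\eps\big((\nu-\eta)^\kappa n_c+n_d\big)^{1/\kappa}+\eps\delta\|e\|_\kappa .
\]
Let $\delta\to0$ and put $s=(\nu-\eta)r_c^{1/\kappa}$. The error factor is at least
\[
\sup_{s\ge0}\frac{s+\eta r_c^{1/\kappa}}{(s^\kappa+1)^{1/\kappa}}=\big\|(1,\eta r_c^{1/\kappa})\big\|_{\kappa'} .
\]
For the other term, let $z$ attain $r_d$ and take $v=\pi_z(\pl,\ps)$. Let $a_t$ be $-1$ in charging blocks, $-1/\eta$ in discharging blocks and $0$ otherwise. Obtain $p'$ by subtracting $\eps\nu$ in the discharging blocks, with $\nu\ge1/\eta$. The same calculation gives $\|(1,r_d^{1/\kappa}/\eta)\|_{\kappa'}$. For $\kappa=2$, Theorem~\ref{thm:general} identifies the smallest error factor with $K_0=\rho$.

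(ii) Trade as much as possible between blocks 1 and 2, in a feasible direction, and stay idle afterwards. This schedule is extreme and has $n_c=n_d=1$, so $r_c,r_d\ge1$. Now let $z\in\V$ trade. By energy balance it has at most $n_df^d/f^c$ full-power charging blocks. Between two partial-power charging blocks it must discharge, since otherwise the storage would stay strictly between its limits. So there are at most $n_d+1\le2n_d$ such blocks, and $r_c\le2+f^d/f^c$. The bound on $r_d$ is symmetric.

(iii) The hypothesis implies $1/2<\eta<1$, $\ f^d=f^c/\eta<2f^c$ and $B\ge3f^c$. The flows $(f^c,f^d-f^c,-f^d,0,\dots,0)$ define an extreme schedule, so $r_c\ge2$.

For the upper bounds, cut any $z\in\V$ into pieces at the times when the storage is empty or full. Each piece has at most one partial-power block. Pair each piece that goes from empty to full with the next piece that goes from full to empty, and let every other piece form a group by itself. Each group has zero net flow. If a group of $k\in\{1,2\}$ pieces trades, with $m_c$ charging and $m_d$ discharging blocks, then $(m_c-k)f^c<m_df^d$ and $(m_d-k)f^d<m_cf^c$. That is,
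\[
m_c<m_d/\eta+k,\qquad m_d<\eta m_c+k .
\]
For $k=1$ this gives $m_c<2m_d+1$ and $m_d<m_c+1$. For $k=2$ we have $m_c\ge B/f^c$ and $m_d\ge\eta B/f^c$. The hypothesis then gives $(2-1/\eta)m_d\ge1$ and $(1-\eta)m_c\ge1$, and the same two inequalities follow. So $m_c\le2m_d$ and $m_d\le m_c$ in every group. Summing gives $r_c\le2$ and $r_d\le1$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:regret}.} (i) By Lemma~\ref{lem:key}(a), the deployed schedule $z$ is best at the reported forecast $v$. Let $p\in\B$. For $t\in S_1\cup S_3$, using $\ps-\pl\le w$ and $\delta=(\rho-1)w$,
\[
(v_t-p_t)^2-(u_t-p_t)^2\le2wh_t-h_t^2=\frac{(h_t+\delta)^2-(\rho h_t-\delta)^2}{\rho^2-1}\le\frac{(h_t+\delta)^2}{\rho^2-1}.
\]
By Lemma~\ref{lem:key}(c) and \eqref{eq:rhobattery}, these increases sum to at most $\sum_{S_2\cup S_4}h_t^2$. By \eqref{eq:gain}, the squared error on $S_2\cup S_4$ falls by at least that amount. It does not rise elsewhere, so the error factor is 1. Since $z$ solves the guarded problem and the margins only lower profit, $J(u,z)\ge J(u,z^\star)-\delta(1+\eta)T(z^\star)$. Now apply \eqref{eq:spobound}.

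(ii) Let $T(z)=\bar T$, and let $h=\eps\eta^2\zeta w/4$. Since $\zeta\le1$, we have $h\le\eta^2w/8$. Put
\[
p=\pi_z(\pb-2h,\ \bar p),\qquad u=\pi_z(\pb+h,\ \bar p+2h/\eta).
\]
Then $p\in\B$ and $2u-p=\pi_z(\pb+4h,\psi(\pb+4h))$. By Lemma~\ref{lem:basic}(ii), $\Pi^\star(p)=2h\bar T$, and every best schedule at $p$ charges only where $z$ charges and discharges only where $z$ discharges. By the same lemma it is also best at $2u-p$. So $\ell(u,p)=0$.

Let $g$ map into $\B$ with error factor 1, and let $G$ be the set of charging blocks of $z$ with $g(u)_t\le\pb$. Obtain $p'$ from $u$ by setting the price to $\bar p$ on $G$ and on the discharging blocks of $z$. The other entries of $u$ are within the limits, because $h+2h/\eta\le w$. So $p'\in\B$, and
\[
|G|w^2\le\|g(u)-p'\|^2\le\|u-p'\|^2\le|G|(w-h)^2+4Hh^2/\eta^2 .
\]
Since $w^2-(w-h)^2\ge wh$, this gives $|G|\le4Hh/(\eta^2w)=\eps\zeta H$.

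At $p$, a unit of energy bought in block $t$ earns at most $\pb-p_t$. This is $2h$ in the charging blocks of $z$ and at most zero elsewhere. By Theorem~\ref{thm:exact}(i), the deployed schedule charges only where $g(u)_t\le\pb$. Its profit is therefore at most $2h|G|\Delta\bar c\le2h\eps\bar T=\eps\Pi^\star(p)$.

(iii) Let $u_t=p_t+k(\psi(p_t)-p_t)$ with $k>0$. The identities $\Delta\1^\top q(z)=-(1-\eta)T(z)$ and $C(z)=(\omega_b+\eta\omega_s)T(z)$ give
\[
J(2u-p,z)=\big(1+2k(1/\eta-1)\big)J(p,z)\qquad(z\in\F).
\]
So $\ell(u,p)=0$. Since $\psi(p_t)>p_t$, we have $\Pi_\B(u)=\bar p\1$ for large $k$. There $J(\bar p\1,z)=-wT(z)$, so the battery stays idle and loses $\Pi^\star(p)$. For $p=\pi_z(\pl,\bar p)$ with $T(z)=\bar T$, Lemma~\ref{lem:basic}(ii) gives $\Pi^\star(p)=(\bar p-\pl-w)\bar T$. \hfill$\square$

\section{Proofs for other decision problems}
\noindent\textbf{Proof of Theorem~\ref{thm:classes}.} (i) Each $N(z)$ is a convex cone that contains $\pm\1$. So it is preserved when a nondecreasing affine function is applied to all coordinates. Let $u\in N(z)$. If $u$ is constant, then $\Pi_\B(u)\in N(z)$. Otherwise apply the affine function that sends the smallest and largest entries of $u$ to their clipped values. The result $v$ lies in $N(z)\cap\B$. If these two entries move by $h_1$ and $h_2$, every other entry moves by at most $\max\{h_1,h_2\}$. Hence
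\[
\|u-v\|^2\le(H-1)(h_1^2+h_2^2)\le(H-1)\dist(u,\B)^2 .
\]

For $H=2$ the bound is attained, since $\rho\ge1$. For $H\ge3$ and $\delta>0$, take two decisions, with quantities $0$ and
\[
q(z)=\Big(1,\ \delta,\ -\frac{1+\delta}{H-2},\dots,-\frac{1+\delta}{H-2}\Big).
\]
Assumption~\ref{ass:needed} holds, because $\pi^\top q(z)$ takes both signs on $\B$. Let $0<\eps\le\delta(\bar p-\pl)$ and $u=(\bar p+\eps,\pl,y,\dots,y)$, with $y=(\bar p+\eps+\delta\pl)/(1+\delta)$. Then $u^\top q(z)=0$, so $u\in N(z)$, and $\dist(u,\B)=\eps$. Any $v\in N(z)\cap\B$ has $u_1-v_1\ge\eps$, and therefore $\sum_{t\ge2}q_t(z)(v_t-u_t)\ge\eps$. The Cauchy--Schwarz inequality gives
\[
\rho^2\ge1+\Big(\delta^2+\frac{(1+\delta)^2}{H-2}\Big)^{-1}\longrightarrow H-1\qquad(\delta\to0).
\]

Finally, $\rho=1$ holds exactly when clipping maps each $N(z)$ into itself. Clipping preserves ranking cones, which proves one direction. Conversely, let $\rho=1$ and let $u\in N(z)$ have distinct entries. For $1\le j<H$, rescale and shift $u$ so that its $j$th and $(j+1)$th largest entries become $\bar p$ and $\pl$. Clipping and rescaling again shows that the indicator vector of the $j$ largest entries is in $N(z)$. These indicators and $\pm\1$ generate the ranking cone of $u$, so that cone lies in $N(z)$. By Assumption~\ref{ass:needed}, $N(z)$ has an interior point, so such vectors $u$ are dense in it. Hence $N(z)$ is a union of ranking cones.

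(ii) Let $0<\delta<1$, $\ y=(\pl+\bar p)/2$ and $v=(\bar p,\pl,y)$. One decision is to do nothing. The other has $q(z)=(1,\delta-1,-\delta)$ and $C(z)=\Delta v^\top q(z)>0$. They tie at $v$, and changing $v_3$ makes either one the unique best decision. Every $\pi\in N(z)\cap\B$ has
\[
\delta(\pi_3-y)\le(\pi_1-\bar p)-(1-\delta)(\pi_2-\pl)\le0 .
\]
For small $\eps>0$, the forecast $u=(\bar p+\delta\eps,\pl,y+\eps)$ is in $N(z)$. It has distance $\delta\eps$ from $\B$ and at least $\eps$ from $N(z)\cap\B$. So $\rho\ge1/\delta$.

(iii) Let $z\in\V$ and $u\in N(z)$. Put $s_t=1$ if $q_t(z)$ is the larger of the two allowed values, and $s_t=-1$ otherwise. Let
\[
h_t=\max\big\{0,\ s_t(u_t-\Pi_\B(u)_t)\big\},\qquad k=\textstyle\sum_th_t,\qquad v=\Pi_\B(u+ks).
\]
We show that $v\in N(z)$. Fix $z'\in\V$, and let $S$ be the set on which $q(z')$ and $q(z)$ differ. Then $J(\pi,z)-J(\pi,z')$ equals $\Delta\sum_Ss_t\pi_t$ plus a constant. Always $s_t(v_t-u_t)\ge-h_t$. If $s_tv_t$ is below its maximum over $[\pl,\bar p]$, then $s_t(v_t-u_t)\ge k$. If this happens for some $t\in S$, then $\sum_Ss_t(v_t-u_t)\ge0$, so $z$ is at least as good as $z'$ at $v$. Otherwise $v$ maximizes $J(\cdot,z)-J(\cdot,z')$ over $\B$, and this maximum is nonnegative by Assumption~\ref{ass:needed}.

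Let $m$ be the number of positive $h_t$. In these coordinates $v$ agrees with $\Pi_\B(u)$. In the others, $|v_t-u_t|\le\max\{k,|u_t-\Pi_\B(u)_t|\}$. Since $k^2\le m\dist(u,\B)^2$,
\[
\|v-u\|^2\le\dist(u,\B)^2+(H-m)k^2\le\big(1+m(H-m)\big)\dist(u,\B)^2 ,
\]
and $m(H-m)\le\lfloor H^2/4\rfloor$.

For sharpness, let $m=\lfloor H/2\rfloor\ge2$. Join two nodes by a path $z$ of $m$ arcs and by $H-m$ direct arcs. Each path is uniquely shortest when its arcs have length 1 and all others have length $H$. Let $u$ equal $1-\eps$ on $z$ and $m(1-\eps)$ on the direct arcs, with $0<\eps\le1/2$. Then $u\in N(z)$ and $\dist(u,\B)^2=m\eps^2$. A point of $N(z)\cap\B$ is at least 1 on $z$, and so at least $m$ on each direct arc. Its squared distance from $u$ is at least $m\eps^2+(H-m)m^2\eps^2$. Hence $\rho^2\ge1+m(H-m)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:gauss}.} Join two nodes by $m$ direct arcs and by a chain of $m$ stages, each with two parallel arcs. Assumption~\ref{ass:needed} holds as in the previous proof. Let $v\in\B$ equal 1 on the chain and $m$ on the direct arcs. All paths tie at $v$, so each $N(z)-v$ is a convex cone.

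Suppose $z$ is the unique shortest path at $u$. Then $u-v$ is interior to this cone. Let $z$ be uniquely shortest at $p^0\in\B$, and put $\tilde p=v+\delta(p^0-v)$. For small $\delta>0$, the path $z$ is uniquely shortest at $\tilde p\in\B$, and $2u-\tilde p\in N(z)$. So $\ell(u,\tilde p)=0$, and a safe rule must deploy $z$. Hence $g(u)\in N(z)\cap\B$.

Let $p$ equal 1 on the chain and $m(1-\sigma/2)$ on the direct arcs. The minimum of two independent standard normal variables has mean below $-0.56$. By the law of large numbers, with probability tending to one the shortest route through the chain has forecast length below $m(1-0.55\sigma)$. Also with probability tending to one, every direct arc has a forecast above this value, and $\|u-p\|^2\le10m\sigma^2/3$. Ties have probability zero.

On these events $z$ runs through the chain, so its length under $g(u)$ is at least $m$. Every direct arc then has $g(u)_t\ge m$, and
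\[
\|g(u)-p\|^2\ge m\Big(\frac{m\sigma}{2}\Big)^2\ge\frac{3m^2}{40}\,\|u-p\|^2=\frac{H^2}{120}\,\|u-p\|^2 .
\]
\hfill$\square$

\end{document}
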